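# Differentially Private Federated Bayesian Optimization at the Matroid-Strength Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

*Federated Bayesian optimization* (FBO) lets agents with different black-box objectives share the work of exploration. Dai, Low and Jaillet added user-level *differential privacy* (DP) and *distributed exploration* (DE) to FBO, but their regret bound shows no gain from collaboration. We determine this gain when evaluations are noise-free and the objectives, which may be far apart, obey unknown linear relations. A coalition that knows its relations and pools its raw data can divide its members' query complexity by at most a matroid invariant, its *strength*. We give one $(\epsilon,\delta)$-DP algorithm for $N$ agents that attains this factor minus $\mathcal O(\epsilon^{-1}\log(N/\delta))$, for all coalitions at once and without knowing the relations. The subtracted term is independent of the number of features and the horizon, and its order is optimal for small $\delta$. The same law gives the uniform error exponent for the squared exponential kernel. The main tool is a new private mechanism, which publishes the span of a sample from a random-cluster model.

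## 1 Introduction

*Bayesian optimization* (BO) maximizes a function whose evaluations are expensive. In FBO [1], several agents face related problems and try to save evaluations by communicating. The DP-FTS-DE algorithm of Dai, Low and Jaillet [2] makes this communication private. Each agent first explores an assigned sub-region, and a trusted server broadcasts noisy averages of the agents' posterior samples. Their experiments show large savings, yet their regret bound worsens as sub-regions or dissimilar agents are added. This leaves open how much a heterogeneous federation can gain, and how much of that gain survives privacy.

There are three obstacles to an answer. Firstly, related objectives need not be close. The agents in the experiments of [2] differ widely in scale, and averaging destroys the information shared by $f$ and $-f$. Secondly, a private release of a high-dimensional model usually needs a number of agents that grows with the dimension. Thirdly, DE saves work by avoiding duplicate queries, whereas DP forbids publishing what only one agent knows. Having $\epsilon^{-1}\log(1/\delta)$ agents repeat each query restores privacy, but divides the speedup by that number.

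We overcome these obstacles for noise-free evaluations. The server learns *subspaces* of functions instead of averages, and each agent keeps its position within a subspace secret. For analytic features, the values collected in different sub-regions form an erasure code. A few surplus agents then protect all the queries at once.

In this paper, we introduce *differentially private federated subspace learning with DE* (DP-FSL-DE, Sec. 3). With $M$ features, an isolated agent needs $M$ queries to identify its objective. Under DP-FSL-DE, agent $n$ needs at most
$$
N+\left\lceil \frac{M}{\max\{1,\ s_n-\mathcal O(\epsilon^{-1}\log(N/\delta))\}}\right\rceil
$$
queries and has no regret afterwards. Here $s_n$ is the strength of the best coalition containing it. We extend this result to the squared exponential kernel and prove matching lower bounds (Sec. 4). The paper is theoretical and reports no experiments.

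## 2 Background

**Bayesian optimization (BO).** The domain $\mathcal X\subset\mathbb R^D$ is a convex body, and a query at $x$ returns $f(x)$ exactly. The simple regret of $x$ is $\max f-f(x)$. The cumulative regret sums this over the queries. We use two function classes.

- In the *feature model*, $f$ lies in a known space $V$ spanned by $M$ linearly independent functions that are real analytic on a neighborhood of $\mathcal X$. This covers linear and polynomial kernels, and the random Fourier features used in [2].
- In the *squared exponential (SE) model*, $\mathcal X=[-1,1]^D$ and $f$ lies in the reproducing kernel Hilbert space (RKHS) of $\exp(-\|x-x'\|^2/(2\ell^2))$.

**Federated Bayesian optimization (FBO).** Agent $n\in[N]$ has a nonzero objective $f^n$ with $|f^n|\le B$. It also has a sub-region $\mathcal X_n\subseteq\mathcal X$ of positive volume. The sub-regions are arbitrary and may be disjoint.

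For a coalition $F\subseteq[N]$, let $r(F)=\dim\operatorname{span}\{f^n:n\in F\}$. The *strength* of a coalition [3] and of an agent (cf. [4]) are
$$
s(F)=\min_{G\subset F:\ r(G)<r(F)}\frac{|F\setminus G|}{r(F)-r(G)},
\qquad
s_n=\max_{F\ni n}s(F).
$$
For example, a coalition of $g$ agents has strength $g$ if their objectives are multiples of one function. It has strength $g/r$ if they are in general position in an $r$-dimensional space, as in a multi-task Gaussian process with a generic task covariance of rank $r$ [5]. An agent unrelated to all others has $s_n=1$.

**Differential privacy (DP).** Two federations are adjacent if one is obtained from the other by removing an agent. An algorithm is $(\epsilon,\delta)$-DP [6] if the laws $P,P'$ of its entire broadcast under adjacent federations satisfy $P(E)\le e^\epsilon P'(E)+\delta$ for all events $E$, in both orders. As in [2], the server is trusted. The bound $N$ on the number of agents is public. Our lower bounds also hold for the weaker *joint DP*, which imposes the inequality only on what the remaining agents see. Throughout, $0<\epsilon\le1$ and $0<\delta<1$.

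## 3 Differentially Private Federated Subspace Learning with Distributed Exploration

We first explain how the server finds strong coalitions (Sec. 3.1), then how it decodes their objectives (Sec. 3.2), and finally give the complete algorithm (Sec. 3.3). Set
$$
\epsilon_0=\frac\epsilon2,\quad v=e^{\epsilon_0}-1,\quad \beta=\frac{\delta}{4N},\quad
L=\log\frac{32(N+1)^5}{\delta},\quad \Delta=\left\lceil\frac{20L}{\epsilon}\right\rceil .
$$

### 3.1 Private Subspace Selection

All agents query the same $R$ *anchors*, drawn independently and uniformly from $\mathcal X$. Here $R$ is any known upper bound on $r([N])$, and $R=N$ always qualifies. Let $a_n\in\mathbb R^R$ hold the values seen by agent $n$. Almost surely, these vectors satisfy exactly the same linear relations as the objectives.

The server cannot publish the relations, since they reveal who resembles whom. Instead, given a threshold $\tau$, it draws a set $S$ of agents with
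$$
\mathbb P(S)\ \propto\ v^{|S|}\,q^{\dim\operatorname{span}\{a_n:\,n\in S\}},\qquad q=e^{-\epsilon_0\tau}, \tag{1}
$$
and publishes only the subspace $U=\operatorname{span}\{a_n:n\in S\}$.

The law (1) is the random-cluster model [7] on a linear matroid. An agent that already lies in the span changes a weight by the factor $e^{\epsilon_0}$. An agent that enlarges the span pays the tiny factor $q$. These two facts give privacy. The same law has a sharp threshold: it captures all coalitions of strength at least $\tau+\Delta$, and the agents it captures form a coalition of strength at least $\tau-\Delta$ (Lemma 4).

### 3.2 Distributed Exploration (DE)

Agent $n$ next queries *local points* $x_{n,1},x_{n,2},\dots$, drawn independently and uniformly from $\mathcal X_n$. It reports the values $y_{n,t}$.

Given a published $U\ne\{0\}$, call agent $n$ *admitted* if $a_n\in U$. The server seeks the linear map $\Theta:U\to V$ that sends each admitted $a_n$ to $f^n$. After $T$ local queries, the *score* of $\Theta$ is the number of admitted agents with
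$$
(\Theta a_n)(x_{n,t})=y_{n,t}\quad\text{for all }t\le T.
$$
The *leader* is the map with the highest score, taken to be the zero map in case of a tie. The *margin* is the difference between the two highest scores of distinct maps.

If the admitted agents have strength at least $M/T+2\Delta$, the correct map remains determined after any $2\Delta$ of them are erased. Its margin is therefore large, and a private stability test can release it without adding noise to it.

### 3.3 DP-FSL-DE Algorithm

The *levels* are the numbers $\sigma=1,\,1+2\Delta,\,1+4\Delta,\dots$ that are at most $N$. Each is a candidate speedup.

**Algorithm 1: DP-FSL-DE (central server)**

1. Publish the anchors and local points. Receive the vectors $a_n$.
2. Independently for each level $\sigma$, sample (1) with $\tau=\sigma+3\Delta$ and broadcast the resulting subspace $U_\sigma$.
3. Draw $\zeta\sim\mathrm{Lap}(2/\epsilon_0)$.
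4. For the levels with $U_\sigma\neq\{0\}$, in decreasing order:
   - Collect the first $\lceil M/\sigma\rceil$ local values of the admitted agents.
   - If the margin plus a fresh $\mathrm{Lap}(4/\epsilon_0)$ variable is below $\Delta+\zeta$, halt.
   - Otherwise, broadcast the leader.

**Algorithm 2: agent $n$**

1. Query the anchors and send $a_n$.
2. Query the local points in order. If a map $\Theta$ is broadcast on a subspace containing $a_n$, stop and set $\hat f^n=\Theta a_n$. If this has not happened after $M$ local queries, obtain $\hat f^n$ by interpolation.
3. From then on, query a maximizer of $\hat f^n$. Answer further requests for local values by evaluating $\hat f^n$.

## 4 Theoretical Analysis

We state the privacy and utility guarantees, followed by lower bounds that locate the privacy-utility trade-off.

**Proposition 1 (Privacy Guarantee).** *DP-FSL-DE is $(\epsilon,\delta)$-DP. This holds for every choice of query locations and for arbitrary, possibly adaptive, reports.*

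The proof (App. A.1) makes no assumption on the objectives. The budget is not divided among the levels, because an added agent noticeably affects at most one subspace.

**Theorem 1 (Utility Guarantee).** *In the feature model, with probability at least $1-\delta$, every agent $n$ obtains $\hat f^n=f^n$ after at most*
$$
Q_n=R+\left\lceil\frac{M}{\max\{1,\,s_n-6\Delta\}}\right\rceil
$$
*queries. Its cumulative regret is then at most $2BQ_n$ at every horizon.*

Theorem 1 (proof in App. A.2) does not involve the distances between objectives. The number of agents needed for a given speedup is independent of $M$. An agent with no useful partners loses only the $R$ anchor queries.

The SE kernel has no finite feature space, so exact recovery is impossible. Its natural error exponent is
$$
\Lambda(u)=\frac1{2D}\,(D!\,u)^{1/D}\log u .
$$

**Theorem 2 (SE Kernel).** *Fix $\sigma\ge1$. For all large $T$ there is an $(\epsilon,\delta)$-DP variant of the algorithm that uses $N+T$ queries per agent, and a tolerance $\xi=\exp(-(1+o(1))\Lambda(\sigma T))$, with the following property. Fix any objectives in the SE model, and allow every report to be altered arbitrarily by at most $\xi$. As $T\to\infty$, with probability at least $1-\delta-o(1)$, every agent with $s_n\ge\sigma+1+4\Delta$ obtains a surrogate satisfying*
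$$
\|\hat f^n-f^n\|_\infty\le\exp\bigl(-(1-o(1))\Lambda(\sigma T)\bigr).
$$

Maximizing this surrogate over any feasible set gives simple regret at most twice its error. The tolerance shows that relations and evaluations need only hold slightly beyond the target accuracy. The proof is in App. A.3.

**Theorem 3 (Lower Bounds).** *Fix nonzero vectors $A_n\in\mathbb R^r$, $n\in F$, of strength $s$, and let $f^n=\sum_jA_{nj}g_j$. Consider any protocol among the members of $F$ that makes $T$ queries per member. It may know the $A_n$ and share all raw data. In each setting below, there is a distribution on linearly independent $g_1,\dots,g_r$ with the stated property.*

*(a) Take the linear kernel on the unit ball of $\mathbb R^M$, and suppose $sT\le(1-\eta)M$ for a fixed $\eta>0$. With probability tending to $1$ as $M\to\infty$, the objectives have norm $\mathcal O(1)$ and some member has simple regret at least $c(A,\eta)>0$.*

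*(b) In the SE model, with probability tending to $1$ as $T\to\infty$, some member's surrogate has uniform error at least $\exp(-(1+o(1))\Lambda(sT))$.*

*(c) Suppose the protocol is jointly $(\epsilon,\delta)$-DP, and let $\Delta_0=\lfloor\epsilon^{-1}\log(1+\epsilon/(2\delta))\rfloor$. Then (a) and (b) hold with probability at least $1/2-o(1)$ when $s$ is replaced by the strength of any nonempty coalition obtained by deleting at most $\Delta_0$ members.*

Theorem 3 (proof in App. A.4) gives a sharp **privacy-utility trade-off**. No coalition can guarantee all its members a speedup above its strength by leaving the federation and abandoning privacy. Inside the private federation, it gets that speedup minus $6\Delta$ as $M\to\infty$.

Some subtraction is necessary. For a federation of $g$ agents with proportional objectives, the optimal private speedup lies between $\max\{1,g-6\Delta\}$ and $\max\{1,g-\Delta_0\}$. Moreover, $\Delta_0=\Theta(\Delta)$ whenever $\delta\le\epsilon^2/(4N)$.

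The results also identify the role of DE in this setting. The gain comes from agents querying different points. Confining each agent to a small fixed sub-region costs nothing in Theorem 1, and nothing in the exponent of Theorem 2.

## 5 Related Works

The regret bounds of [1, 2] establish robustness to heterogeneity, but no speedup. GUIDE-FBO [8] retains the single-agent leading rate and has no formal privacy guarantee. Rane et al. [9] study gradient leakage and private defenses in collaborative BO, and Maciazek [10] studies the privacy of Gaussian process posterior sampling. Private collaborative regret bounds are known for a shared objective under noisy feedback, for kernels [11] and for linear contextual bandits [12]. Private model personalization [13] learns a shared subspace from noisy data, with a number of users that grows with the ambient dimension. Ghazi, Kumar and Manurangsi [14] need few users, but each of them holds enough data to learn alone.

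The closest works concern private linear algebra. Singhal and Steinke [15] recover one subspace from a dimension-independent number of points under a non-degeneracy assumption. Kaplan et al. [16] handle arbitrary vectors in dimension $d$ and output a subspace of their span, with a bound on the number of missed vectors that is quadratic in $d$. In both works, each individual already knows its whole vector, whereas our agents see a small part of it. As a by-product, Lemmas 1, 2 and 4 show that (1) with $\tau=2\Delta$ solves the problem of [16] while missing only $\mathcal O(d\,\epsilon^{-1}\log(N/\delta))$ vectors.

Several of our tools are borrowed. The margin test is propose-test-release [17], combined with the sparse vector technique as in [18]. Lemma 3 adapts Karger's contraction and matroid sampling arguments [19]; see also Quanrud [20]. Lemma 6 uses the idea of sample compression [21], and randomly shifted rounding is standard in replicable learning [22]. To our knowledge, the private mechanism (1), its threshold analysis, and the resulting speedup law are new.

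## 6 Conclusion and Future Works

In noise-free FBO, unknown linear relations give each coalition a speedup equal to its matroid strength. User-level privacy subtracts only $\mathcal O(\epsilon^{-1}\log(N/\delta))$ from it.

The results have limitations. Noise larger than the target accuracy is not covered. Optimality is for coalitions, and a single agent might gain more if all the others tailored their queries to it. For the SE kernel, our bounds are asymptotic and match for uniform error, but we have not proved a matching bound for simple regret. Finally, although (1) can be sampled approximately in polynomial time [23], we have no efficient method for computing the margin. An efficient decoder and an extension to noisy evaluations are natural next steps.

## A Proof of Theoretical Results

### A.1 Proof of Proposition 1

#### A.1.1 Definitions and Supporting Lemmas

We prove the privacy of (1) in a general form, which is also needed for Theorem 2. Let $h$ be any map on sets of reports. Define $\rho(\emptyset)=0$ and
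$$
\rho(S)=\max_{n\in S}\bigl(\rho(S\setminus n)+\mathbb 1[h(S)\ne h(S\setminus n)]\bigr).
$$
If $h$ is the span, then $\rho$ is the rank, by induction on $|S|$.

**Lemma 1.** *Let $0<q\le1$. Drawing $S$ with probability proportional to $v^{|S|}q^{\rho(S)}$ and publishing $h(S)$ is $(\epsilon_0,vq)$-DP.*

*Proof.* Let $Z(E)$ be the total weight of the sets with $h(S)\in E$, and let $Z$ be the total weight of all sets. Use primes for the federation with an extra agent $n$.

The weight of $S\cup n$ is at most $v$ times that of $S$. If $h(S\cup n)\ne h(S)$, it is at most $vq$ times that of $S$. Hence
$$
Z(E)\le Z'(E)\le(1+v)Z(E)+vqZ,\qquad Z\le Z'\le(1+v)Z .
$$
Dividing gives $P'(E)\le e^{\epsilon_0}P(E)+vq$ and $P(E)\le e^{\epsilon_0}P'(E)$. ∎

The next three lemmas concern an arbitrary family of at most $N$ vectors, with rank function $r$. The closure $\operatorname{cl}(S)$ consists of the members lying in the span of $S$. A *flat of $F$* is a set $G\subseteq F$ with $\operatorname{cl}(G)\cap F=G$, and its *corank* is $r(F)-r(G)$. Sets of rank zero have infinite strength.

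**Lemma 2.** *For each $t>0$ there is a flat $K_t$ such that:*

1. *$s(K_t)\ge t$, and $K_t$ contains every set of strength at least $t$;*
2. *$|S|<t\,(r(K_t\cup S)-r(K_t))$ for every nonempty $S$ disjoint from $K_t$.*

*In particular, $K_t$ shrinks as $t$ grows.*

*Proof.* The function $\psi(S)=|S|-t\,r(S)$ is supermodular, so the union of two maximizers is a maximizer. Let $K_t$ be the largest one.

A set $F$ has strength at least $t$ exactly when $\psi(G)\le\psi(F)$ for all $G\subseteq F$. This holds for $K_t$. For any such $F$,
$$
\psi(F\cup K_t)\ge\psi(K_t)+\psi(F)-\psi(F\cap K_t)\ge\psi(K_t),
$$
so $F\subseteq K_t$. Part 2 restates that $K_t$ is the largest maximizer. Applied to singletons, it shows that $K_t$ is a flat. ∎

**Lemma 3.** *If $s(F)\ge t>0$, then $\sum_G e^{-L|F\setminus G|/t}\le\beta/7$, where $G$ ranges over the proper flats of $F$.*

*Proof.* We claim that for each integer $i\ge1$, at most $(N+1)^{2i}$ flats satisfy $|F\setminus G|\le it$. A flat of corank at most $i$ is contained in at most $(N+1)^i$ flats, since each arises by adding at most $i$ elements and taking the closure. This proves the claim if $r(F)\le i$.

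Otherwise, start from the flat of rank zero. Repeatedly add a uniformly random outside element of $F$ and take the closure in $F$, until the corank is $i$. At corank $j>i$ there are at least $jt$ outside elements. For a fixed $G$ as in the claim, at most $it$ of them lie outside $G$. The final flat is therefore contained in $G$ with probability at least
$$
\prod_{j=i+1}^{r(F)}\Bigl(1-\frac ij\Bigr)=\binom{r(F)}{i}^{-1}\ge N^{-i}.
$$
The sum of these probabilities over $G$ is at most $(N+1)^i$, which proves the claim.

Every proper flat has $|F\setminus G|\ge t$. Grouping the flats by $i=\lfloor|F\setminus G|/t\rfloor$ bounds the sum by
$$
\sum_{i\ge1}(N+1)^{2(i+1)}e^{-Li}\le\sum_{i\ge1}(\beta/8)^i\le\beta/7 .\qquad ∎
$$

**Lemma 4.** *Let $\tau\ge2\Delta$, draw $S$ from (1), and put $C=\operatorname{cl}(S)$. With probability at least $1-\beta$, both $K_{\tau+\Delta}\subseteq C$ and $s(C)\ge\tau-\Delta$.*

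*Proof.* We use $\sum_{S\subseteq G}v^{|S|}=e^{\epsilon_0|G|}$ and $\epsilon_0\Delta\ge L$.

*Strong coalitions are captured.* Let $F=K_{\tau+\Delta}$ and condition on $S_0=S\setminus F$. A set $S_1\subseteq F$ then has weight $v^{|S_1|}q^{r(S_0\cup S_1)}$. The total weight is at least $e^{\epsilon_0|F|}q^{r(S_0\cup F)}$.

Suppose the closure of $S_1$ in $F$ is a proper flat $G$ of corank $j$. Then $r(S_0\cup S_1)\ge r(S_0\cup F)-j$, and $j\le|F\setminus G|/(\tau+\Delta)$. So this closure equals $G$ with conditional probability at most
$$
e^{-\epsilon_0|F\setminus G|+\epsilon_0\tau j}\le e^{-L|F\setminus G|/(\tau+\Delta)} .
$$
By Lemma 3, $F\not\subseteq C$ has probability at most $\beta/7$.

*The captured coalition is strong.* Put $t=\tau-\Delta$, so that $\epsilon_0t\ge L$. Let $Z$ be the normalizing constant of (1), and let $\pi(G)=\mathbb P(\operatorname{cl}(S)=G)$. Every flat satisfies $\pi(G)\le e^{\epsilon_0|G|}q^{r(G)}/Z$. If $s(G)\ge t$, then subtracting the subsets of the proper flats $G'$ of $G$ and applying Lemma 3 gives
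$$
\pi(G)\ge\frac{q^{r(G)}}Z\Bigl(e^{\epsilon_0|G|}-\sum_{G'}e^{\epsilon_0|G'|}\Bigr)\ge\frac67\cdot\frac{e^{\epsilon_0|G|}q^{r(G)}}Z .
$$
Now let $C$ be any flat with $s(C)<t$. Lemma 2, applied inside $C$, gives a flat $G\subsetneq C$ with $s(G)\ge t$ and $|C\setminus G|<tj$, where $j=r(C)-r(G)\ge1$. Therefore
$$
\pi(C)\le\tfrac76\,\pi(G)\,e^{\epsilon_0(t-\tau)j}\le\tfrac76\,\pi(G)\,e^{-Lj}.
$$
Each pair $(G,j)$ arises from at most $N^j$ flats $C$. The total probability of these flats is thus at most $\frac76\sum_{j\ge1}(Ne^{-L})^j\le\beta/6$. ∎

#### A.1.2 Main Proof

**The subspaces.** Fix a federation and an extra agent with vector $a$. Define the flats $K_t$ without that agent. At one level, let $P$ and $P'$ be the laws of $U$ without and with the agent, and put $p=P(a\in U)$. The normalizing constants satisfy
$$
Z'=Z\bigl(1+vp+vq(1-p)\bigr).
$$
Adding the agent never decreases the weight of a subspace. It multiplies the weight of a subspace containing $a$ by at least $1+v$. Also $v\le1$ and $q\le e^{-L}\le\beta$. There are three cases.

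1. If $a\in\operatorname{span}K_{\tau+\Delta}$, Lemma 4 gives $p\ge1-\beta$. Since $P'(U)\ge P(U)$ whenever $a\in U$, the total variation distance is at most $\beta$.
2. If $a\notin\operatorname{span}K_{\tau-\Delta}$, Lemmas 2 and 4 give $p\le\beta$. Then $P'(U)\ge P(U)/(1+2\beta)$ for all $U$, so the distance is at most $2\beta$.
3. Otherwise, Lemma 1 shows that $P$ and $P'$ are $(\epsilon_0,\beta)$-indistinguishable.

The intervals $[\tau-\Delta,\tau+\Delta]$ of different levels have disjoint interiors, and $K_t$ is monotone. Case 3 therefore occurs at most once. By basic composition, step 2 of Algorithm 1 is $(\epsilon_0,2N\beta)$-DP.

**The maps.** We use the sparse vector theorem [6, Theorems 3.23 and 3.24]. For at most $N$ queries of sensitivity one, the halting time of the test in steps 3–4 is $\epsilon_0$-DP. Moreover, with probability at least $1-\beta$, the combined noise in every comparison is at most
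$$
8\epsilon_0^{-1}\log(2N/\beta)\le16L/\epsilon\le\Delta-2. \tag{2}
$$

Fix the subspaces and any randomness of the agents. Compare two adjacent federations along the run in which every test passes. Up to and including the first level at which their leaders differ, the common agents send identical reports. Adding an agent raises each score by zero or one, so the margins differ by at most one.

If the leaders differ at some level, both margins there are at most one. Indeed, a margin of two in either federation would force the same leader in the other. By (2), that test passes with probability at most $\beta$. Outside this event, the broadcast is the same function of the halting time in both federations. Steps 3–4 are therefore $(\epsilon_0,\beta)$-DP.

Composition gives $(\epsilon,(2N+1)\beta)$-DP, and $(2N+1)\beta\le\delta$. ∎

### A.2 Proof of Theorem 1

The zero set of a nonzero real analytic function on a connected open set has measure zero. Consider the functions in $\operatorname{span}\{f^n\}$ that vanish at all the anchors drawn so far. Each new anchor almost surely lowers the dimension of this space, until it is zero. So evaluation at the $R$ anchors is injective on the span, and the $a_n$ have the same rank function as the $f^n$. The same argument shows that $M$ local values almost surely determine an element of $V$.

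**Lemma 5.** *Let $(a_n)_{n\in C}$ span $U\neq\{0\}$ and have strength at least $M/T$. Almost surely, the only linear map $\Theta:U\to V$ with $(\Theta a_n)(x_{n,t})=0$ for all $n\in C$ and $t\le T$ is zero.*

*Proof.* Edmonds' theorem [24] states that a matroid has $M$ disjoint bases if and only if its strength is at least $M$. Replacing each $a_n$ by $T$ copies, indexed by $(n,t)$, multiplies the strength by $T$. So the copies contain disjoint bases $\mathcal B_1,\dots,\mathcal B_M$ of $U$.

The equations indexed by these bases form a square system for $\Theta$, whose determinant is analytic in the query points. Choose $u_1,\dots,u_M\in\mathcal X$ at which evaluation is injective on $V$. If all points indexed by $\mathcal B_i$ are placed at $u_i$, the equations force $(\Theta a)(u_i)=0$ for all $a\in U$ and all $i$. Hence $\Theta=0$, and the determinant is not identically zero. The actual points have a joint density, so it is almost surely nonzero. ∎

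We also need to control deletions. Suppose $s(C)\ge t>\kappa$, and let $C'$ omit at most $\kappa$ members of $C$. Every $G\subseteq C'$ with $r(G)<r(C)$ satisfies
$$
|C'\setminus G|\ge|C\setminus G|-\kappa\ge(t-\kappa)\bigl(r(C)-r(G)\bigr). \tag{3}
$$
The choice $G=C'$ would contradict (3), so $r(C')=r(C)$. Then (3) gives $s(C')\ge t-\kappa$.

With probability at least $1-(N+1)\beta\ge1-\delta$, the conclusion of Lemma 4 holds at every level, the noise obeys (2), and the conclusion of Lemma 5 holds for all the finitely many relevant pairs $(C,T)$. Work on this event and assume inductively that all earlier maps were correct. All reported values are then true values.

At level $\sigma$, the admitted set $C$ contains $K_{\sigma+4\Delta}$ and has strength at least $\sigma+2\Delta$. The map $a_n\mapsto f^n$ has score $|C|$. By (3) and Lemma 5, any map that fits all but at most $2\Delta$ admitted agents equals it. So the margin exceeds $2\Delta$, the test passes, and the correct map is broadcast.

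Finally, $s_n\le N$. If $s_n-6\Delta\ge1$, the largest level with $\sigma+4\Delta\le s_n$ has $\sigma>s_n-6\Delta$, and agent $n$ is admitted at that level. Otherwise, the agent finishes within $M$ local queries. Each query before recovery has regret at most $2B$, and later queries have none. ∎

### A.3 Proof of Theorem 2

#### A.3.1 Definitions and Supporting Lemmas

Let $V$ be the space of polynomials of total degree at most $m$, where $m$ is the largest integer with $M=\binom{m+D}{D}\le\sigma T$. Then $T=\mathcal O(m^D)$ and $\frac12m\log m=(1+o(1))\Lambda(\sigma T)$. Set
$$
\xi=\exp\bigl(-\tfrac12m\log m+m\sqrt{\log m}\bigr),\qquad w=\xi\,e^{m\sqrt{\log m}} .
$$

By the reproducing property, the $j$-th derivative of an RKHS function $f$ in any unit direction is at most $\|f\|\sqrt{(2j-1)!!}\,/\ell^j$ in absolute value. Its degree-$m$ Taylor polynomial at the origin therefore has uniform error at most
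$$
\|f\|\,\frac{(\sqrt{2D}/\ell)^{m+1}}{\sqrt{(m+1)!}},
$$
which is below $\xi$ for large $T$.

For a linear map into $V$, write $\|\Theta\|=\sup_{\|a\|=1}\|\Theta a\|_\infty$. Its *coordinates* are the tensor Chebyshev coefficients of its values on an orthonormal basis. Their largest absolute value $|\Theta|$ satisfies $2^{-D}|\Theta|\le\|\Theta\|\le\mathcal O(M)\,|\Theta|$.

We use the Remez inequality of Brudnyi and Ganzburg [25]. For nonzero $p\in V$ and $\lambda>0$,
$$
\operatorname{vol}\{x\in\mathcal X:|p(x)|\le\lambda\|p\|_\infty\}\le4D\,\lambda^{1/m}\operatorname{vol}(\mathcal X). \tag{4}
$$

**Lemma 6.** *Fix vectors $(a_n)_{n\in C}$ that span $U$ and have strength at least $\sigma+1$. There is a constant $c$, independent of $T$, such that with probability $1-o(1)$ every linear $\Theta:U\to V$ satisfies*
$$
\max_{n\in C,\ t\le T}|(\Theta a_n)(x_{n,t})|\ge e^{-cm}\|\Theta\| .
$$

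*Proof.* We prove the bound for maps that vanish on a flat $G$ of $C$, by induction on its corank $j$. The case $j=0$ is trivial. Assume the bound with constant $c'$ for the finitely many flats of corank $j-1$, and work on that event.

The maps vanishing on $G$ form a space of dimension $jM$. Give it coordinates using an orthonormal basis of the orthogonal complement of $\operatorname{span}G$ in $U$. For $c\ge c'+2$, let $\mathcal Q$ be the polytope defined by
$$
|\Theta|\le1,\qquad |(\Theta a_n)(x_{n,t})|\le e^{-cm}\quad\text{for all }n,t.
$$
It suffices to show that $\mathcal Q$ has no point with $|\Theta|=1$, since the factor $\mathcal O(M)$ between the norms can be absorbed into $c$. If such a point exists, then $\mathcal Q$ has a vertex $\Theta$ with $|\Theta|=1$.

For $n\in C\setminus G$, compose $\Theta$ with the orthogonal projection that annihilates $\operatorname{span}(G\cup n)$. The result $\Theta'$ satisfies $\|\Theta-\Theta'\|=\mathcal O(\|\Theta a_n\|_\infty)$. The inductive bound for $\Theta'$ gives
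$$
e^{-c'm}\bigl(2^{-D}-\mathcal O(\|\Theta a_n\|_\infty)\bigr)\le e^{-cm}+\mathcal O(\|\Theta a_n\|_\infty).
$$
For large $m$, it follows that
$$
\|\Theta a_n\|_\infty\ge e^{-(c'+1)m}\quad\text{for every }n\in C\setminus G. \tag{5}
$$

A vertex is the unique solution of $jM$ tight constraints. There are at most $3^{jM+NT}\le3^{N(\sigma+1)T}$ ways to choose these constraints and their signs. Fix one choice. Its solution depends on at most $jM$ query points.

The agents outside $G$ have at least $(\sigma+1)jT\ge jM+T$ points, so at least $T$ of their points are independent of this solution. If the solution satisfies (5), then by (4) each of these points meets its constraint with probability $\mathcal O(e^{-(c-c'-1)})$. A union bound gives failure probability at most
$$
3^{N(\sigma+1)T}\bigl(\mathcal O(1)\,e^{-(c-c'-1)}\bigr)^T,
$$
which tends to zero for a large enough constant $c$. ∎

#### A.3.2 Main Proof

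**The variant.** Use $R=N$ anchors. Rounding below is coordinatewise, to a grid with a public uniformly random shift.

1. Let $h(S)$ be the orthogonal projector onto the left singular vectors of the matrix $(a_n)_{n\in S}$ whose singular values exceed $\sqrt\xi$, rounded with spacing $T\xi$. Apply the mechanism of Lemma 1 with $q=e^{-\epsilon_0\tau}$ and $\tau=\sigma+1+3\Delta$. Broadcast the resulting matrix $\tilde P$.
2. Admit agent $n$ if $\|a_n-\tilde Pa_n\|\le\sqrt\xi$. A *candidate* is a linear map $\Theta:\mathbb R^N\to V$ with $\|\Theta\|\le T$ and $\|\Theta-\Theta\tilde P\|\le T^2\xi$. It *fits* agent $n$ if $|(\Theta a_n)(x_{n,t})-y_{n,t}|\le T\xi$ for all $t\le T$.
3. Round the candidates' coordinates with spacing $w$. Score each grid point by the largest number of admitted agents fitted by one candidate that rounds to it, or zero if there is none. Apply the margin test once. If it passes, broadcast the leader $\tilde\Theta$. Admitted agents use $\hat f^n=\tilde\Theta a_n$.

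Adding an agent again raises each score by zero or one. Lemma 1 and the second half of App. A.1.2 therefore give $(\epsilon,2\beta)$-DP for arbitrary reports.

**The subspace.** Condition on anchors at which evaluation is injective on the span of the objectives. Constants may depend on these anchors, and dominated convergence removes the conditioning at the end.

Let $a_n^*$ be the unaltered anchor vectors, and let $P_S^*$ project onto the span of those in $S$. There are finitely many sets $S$, and $\|a_n-a_n^*\|=\mathcal O(\xi)$. So for large $T$, every projector in step 1 is within $\mathcal O(\xi)$ of $P_S^*$ before rounding.

With probability $1-\mathcal O(1/T)$ over the shift, no entry of any $P_S^*$ is that close to a rounding boundary. Then $h(S)$ is the rounding of $P_S^*$, and distinct subspaces have distinct roundings. Hence $\rho$ is the true rank function, and Lemma 4 applies.

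With probability at least $1-\beta$, the selected flat $C$ contains $K_{\sigma+1+4\Delta}$ and has strength at least $\sigma+1+2\Delta$. Its projector $P^*$ satisfies $\|\tilde P-P^*\|=\mathcal O(T\xi)$. For large $T$, exactly the members of $C$ are admitted. If $C$ is empty, there is nothing more to prove.

**The map.** Let $\Theta^*a$ be the Taylor polynomial of the unique function in $\operatorname{span}\{f^n:n\in C\}$ whose anchor vector is $P^*a$. Then $\|\Theta^*\|=\mathcal O(1)$. For large $T$, the map $\Theta^*$ is a candidate and fits every member of $C$.

Suppose a candidate $\Theta$ fits all but at most $2\Delta$ members. For each member it fits,
$$
|((\Theta-\Theta^*)a_n^*)(x_{n,t})|=\mathcal O(T\xi).
$$
By (3) and Lemma 6, applied to all the finitely many relevant subsets, $\|(\Theta-\Theta^*)P^*\|\le e^{\mathcal O(m)}\xi$. The definition of a candidate gives $\|\Theta(I-P^*)\|=\mathcal O(T^2\xi)$. Together these yield $\|\Theta-\Theta^*\|\le e^{\mathcal O(m)}\xi$.

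Since $NMe^{\mathcal O(m)}\xi/w\to0$, all such candidates round to the same grid point as $\Theta^*$ with probability $1-o(1)$. The margin then exceeds $2\Delta$, and the test passes with probability at least $1-\beta$. For every $n\in C$,
$$
\|\tilde\Theta a_n-f^n\|_\infty=\mathcal O(Mw)=\exp\bigl(-(1-o(1))\Lambda(\sigma T)\bigr).\qquad ∎
$$

### A.4 Proof of Theorem 3

**A dimension count.** Let $\Gamma$ be an $r\times M$ matrix of independent standard Gaussians. Suppose each query by agent $n$ reveals one linear functional of the row vector $A_n\Gamma$. By rotational invariance, we may assume that the $A_n$ span $\mathbb R^r$.

Let $G$ attain the minimum that defines $s$, and put $j=r(F)-r(G)$. Condition on the protocol's randomness, on $(A_n\Gamma)_{n\in G}$, and on all answers. Only the $|F\setminus G|\,T=sjT$ queries made outside $G$ add constraints.

Each query is determined by earlier answers. Conditioning on them one at a time therefore leaves $\Gamma$ standard Gaussian on an affine subspace. Its direction space $H$ satisfies
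$$
\dim H\ge j(M-sT).
$$
Choose a set $J$ of $j$ agents that, together with $G$, span $\mathbb R^r$. Since $A_nY=0$ for all $n\in G$ and $Y\in H$, there is $c_A>0$ such that
$$
\sum_{n\in J}\|A_nY\|^2\ge c_A\|Y\|_F^2\quad\text{for all }Y\in H. \tag{6}
$$

**(a)** Let $f^n(x)=\langle\omega_n,x\rangle$ with $\omega_n=A_n\Gamma/\sqrt M$. With probability tending to $1$, we have $\|\omega_n\|\le2\|A_n\|$ for all $n$.

Let $u_n$ be a unit vector whose span contains the recommendation of agent $n$, and let $d_n=\operatorname{dist}(\omega_n,\mathbb Ru_n)$. The agent's regret is at least
$$
\|\omega_n\|-\sqrt{\|\omega_n\|^2-d_n^2}\ \ge\ \frac{d_n^2}{2\|\omega_n\|}.
$$
Define $H'=\{Y\in H:\langle A_nY,u_n\rangle=0\text{ for all }n\in J\}$. Its dimension $d'$ is at least $j(\eta M-1)$.

Condition also on the component of $\Gamma$ orthogonal to $H'$, and let $Y$ be the remaining standard Gaussian component. By (6),
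$$
M\sum_{n\in J}d_n^2\ge c_A\|Y-Y_0\|_F^2
$$
for some fixed $Y_0\in H'$. Among balls of a given radius, the centered one has the largest Gaussian measure. So $\|Y-Y_0\|_F^2\ge d'/2$ with probability tending to $1$. Some $n\in J$ then has $d_n^2\ge c_A\eta/4$, which proves (a).

**(b)** The functions
$$
e_\nu(x)=e^{-\|x\|^2/(2\ell^2)}\frac{x^\nu}{\ell^{|\nu|}\sqrt{\nu!}},\qquad\nu\in\mathbb N_0^D,
$$
form an orthonormal basis of the RKHS [26]. Let $g_i=\sum_\nu\Gamma_{i\nu}(1+|\nu|)^{-D}e_\nu$ with independent standard Gaussian coefficients. Almost surely these functions lie in the RKHS and are linearly independent.

Let $m$ be the least integer with $M=\binom{m+D}D>sT$. Condition on all coefficients of degree above $m$ and apply the dimension count. The space $H$ contains a unit vector $Y$. By (6), $\|A_nY\|$ is bounded below by a positive constant for some $n\in J$.

Moving $\Gamma$ by $Y$ changes $f^n$ by $e^{-\|x\|^2/(2\ell^2)}p(x)$, where $p$ has degree at most $m$. Some monomial coefficient of $p$ has absolute value at least $\exp(-\frac12m\log m-\mathcal O(m))$. Expanding in Chebyshev polynomials shows that every monomial coefficient is at most $e^{\mathcal O(m)}\|p\|_\infty$ in absolute value.

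Hence at some point $x$, the value $f^n(x)$ is conditionally Gaussian with standard deviation at least $\lambda=\exp(-\frac12m\log m-\mathcal O(m))$. The surrogate is fixed under this conditioning, so it is within $\lambda/T$ of $f^n(x)$ with probability at most $1/T$. Finally, $\lambda/T=\exp(-(1+o(1))\Lambda(sT))$.

**(c)** Let $F'$ be obtained by deleting at most $\Delta_0$ members. Let $E$ be the event that every member of $F'$ beats the bound in (a) or (b) for strength $s(F')$. If the deleted agents are absent, that part gives $\mathbb P(E)=o(1)$.

The event $E$ depends only on the objectives and on what the members of $F'$ see. Apply joint DP once for each deleted agent and average over the objectives. In the full coalition,
$$
\mathbb P(E)\le e^{\epsilon\Delta_0}\,o(1)+\delta\,\frac{e^{\epsilon\Delta_0}-1}{e^\epsilon-1}\le\frac12+o(1).\qquad ∎
$$
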